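# Calibration resolution in conditional conformal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** With $N-1$ calibration observations, a conformal bound at miscoverage $\alpha$ is almost surely finite only if $N\alpha\ge1$. We determine how this floor, and the length above it, change when coverage must hold under every affine reweighting of $d$ features. Our lower bounds apply to all distribution-free rules that are exact under independent sampling or conservative under exchangeability. For Gaussian features, with $\alpha\to0$, $d\to\infty$ and $d/N$ bounded away from one, the floor becomes $N\alpha=1+(N\Delta)^{1/2}$, where $\Delta$ is an explicit function of $d/N$. Well above the floor, and for tail-homogeneous scores, the smallest bound achievable with probability tending to one is the marginal quantile at the level $\alpha^*$ solving $\alpha^*+(\Delta\alpha^*)^{1/2}=\alpha$. At $d=N/2$ this level is asymptotically $\alpha^2$. A greedy rank rule attains both limits and is exact in finite samples. Calibration by quantile regression misses the length limit when $d$ is proportional to $N$ and the scores are unbounded, have finite variance and are independent of the features. For regularly varying residuals with index $\xi$ and $\alpha=o(\Delta)$, the equal-tail penalty rises from $2^\xi$ to $4^\xi$ as one tail becomes dominant.

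**Keywords:** Conditional coverage; Conformal prediction; Gaussian comparison; Quantile regression; Rank floor; Tail allocation.

## 1. Introduction

A high-confidence prediction bound is calibrated by very few observations. If the calibration sample has size $m$ and $N=m+1$, about $N\alpha$ scores lie beyond the bound. A guarantee that must hold across covariate groups, or under a family of covariate shifts, makes many demands on these same scores. We ask how many such demands a sample can support, and what they cost in length.

For marginal guarantees, Wang (2026) described the limits of the separately calibrated intervals of Cuonzo and Deliu (2026). Each endpoint needs a tail count of at least one. With diverging counts and regularly varying tails, assigning a fraction $c$ of the miscoverage to the upper tail gives normalized length $c^{-\xi}+\gamma(1-c)^{-\xi}$, where $\gamma$ is the ratio of the tail scales. She also showed that heterogeneous tails can call for group-specific calibration. The resolution of such calibration is clear for disjoint groups, where every group needs its own tail count. It is not clear for overlapping groups or continuous features.

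Exact conditional coverage is impossible without assumptions (Vovk, 2012; Barber et al., 2021). Gibbs et al. (2025a) obtained exact coverage over a finite-dimensional class of reweightings by conformalizing quantile regression; see also Jung et al. (2023). Areces et al. (2024) gave lower bounds for the coverage error conditional on the sample. Bai et al. (2021) and Gibbs et al. (2025b) analysed quantile regression at a fixed level when the dimension is proportional to the sample size. Pasche et al. (2026) went below the marginal floor by extrapolating under tail assumptions. To our knowledge, neither the smallest level at which a conditionally valid bound can be finite nor its optimal length at small levels has been determined.

The answer depends on the nominal tail count $\kappa=N\alpha$ and on an effective dimension $D=N\Delta(d/N)$, which is about $d/\{2\log(N/d)\}$ when $d/N$ is small. Excluding $k$ observations unbalances the features by about $(dk)^{1/2}$. Miscoverage must then be spent elsewhere to restore the balance. For Gaussian features the resulting budget equation is
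$$k+(Dk)^{1/2}=\kappa. \tag{1}$$
Setting $k=1$ gives the rank floor, $\kappa=1+D^{1/2}$. The marginal length is recovered only when $\kappa/D\to\infty$. Between these two scales the usable tail count is $\kappa^2/D$, so the miscoverage level is effectively squared.

We prove (1) as a limit on every valid rule and construct a rule that attains it. The squaring changes the allocation problem. Tail-specific guarantees, which cost nothing to first order in the marginal theory, now have a price. The squaring also exposes a weakness of quantile regression. Near the floor, with $d$ proportional to $N$ and independent Gaussian scores, its bound is at least of order $N^{1/2}$, while ours is at most of order $(\log N)^{1/2}$. The sharp constants require Gaussian features. For independent sub-Gaussian features we obtain the same orders up to a logarithm.

## 2. Conditionally calibrated bounds

### 2.1 Validity and miss weights

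Let $(X_i,Y_i)$, $i\le m$, be the calibration sample and $(X_N,Y_N)$ the test pair, with features $X_i\in\mathbb R^d$. A *rule* is a possibly randomized prediction set for $Y_N$, built from the calibration sample and $X_N$. Let $S_i=s(X_i,Y_i)$ be a real score, fixed in advance or fitted on independent data. A *bound* is a rule of the form $\{y:s(X_N,y)\le B\}$.

Let $\mathcal F$ be the affine functions on $\mathbb R^d$. A rule is *valid* if
$$\mathrm E\big[f(X_N)\{1(\text{miss})-\alpha\}\big]\le0 \tag{2}$$
for every exchangeable law with integrable features and every $f\in\mathcal F$ with $f(X_N)\ge0$ almost surely. It is *exact* if equality holds for every $f\in\mathcal F$ and every such law under which the pairs are independent. The deterministic rule of Gibbs et al. (2025a) is valid, and their randomized rule is exact.

Given $N$ data points, let $p_i$ be the probability that the rule misses point $i$ when the other points, in random order, form the calibration sample. We call $p$ the vector of miss weights. Define
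$$\mathcal Q=\Big\{q\in[0,\infty)^N:\ \sum_i(q_i-\alpha)(1,X_i)=0\Big\},\qquad \mathcal P=\mathcal Q\cap[0,1]^N .$$
Both sets are unchanged by invertible affine maps of the features.

**Proposition 1.** *For a valid rule and any $N$ data points, $p\le q$ coordinatewise for some $q\in\mathcal Q$. For an exact rule, $p\in\mathcal P$; in particular, exact rules are valid.*

To prove the first statement, apply (2) to a uniform permutation of the points. This gives $\sum_i(\alpha-p_i)f(X_i)\ge0$ whenever $f$ is nonnegative at all the points. By Farkas' lemma, $\sum_i(\alpha-p_i)(1,X_i)=\sum_ir_i(1,X_i)$ with $r\ge0$. Take $q=p+r$.

For the second, sample independently from the law with mass $\theta_i$ at point $i$. The left side of (2) is a homogeneous polynomial in $\theta$ that vanishes on the simplex, so all its coefficients vanish. The coefficient of $\theta_1\cdots\theta_N$ is $m!\sum_if(X_i)(p_i-\alpha)$. Hence $p\in\mathcal P$, and conditioning on the unordered data gives (2) under exchangeability.

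This is the classical completeness argument of Halmos (1946). Tibshirani et al. (2026) discuss its marginal counterpart, the universality of conformal prediction. Up to a shift, $\mathcal P$ is the dual feasible set of quantile regression used by Gibbs et al. (2025a).

### 2.2 The greedy rank rule

Write $S_{(1)}\ge\cdots\ge S_{(m)}$ for the calibration scores and $(j)$ for the index of $S_{(j)}$. Set $S_{(0)}=+\infty$ and $S_{(N)}=-\infty$. Let $\mathcal P_0=\mathcal P$, and let $\mathcal P_j$ be the face of $\mathcal P_{j-1}$ on which $p_{(j)}$ is largest. Define
$$w_j=\max\{p_N:p\in\mathcal P_{j-1}\}\qquad(j=1,\dots,N).$$
The faces are nested, so $w_1\ge\cdots\ge w_N$. With an independent uniform variable $\zeta$, the greedy bound is
$$B^{\rm G}=S_{(\hat r)},\qquad \hat r=\#\{j:w_j\ge\zeta\}.$$
Ties among all $N$ scores are broken by independent uniform labels.

**Proposition 2.** *The greedy rule is exact and valid. Given the features, it is finite with probability $\max_{p\in\mathcal P}p_N$.*

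Indeed, a test score in position $j$ is missed with probability $w_j$. This is its coordinate in the lexicographic maximizer of $\mathcal P$, taken in decreasing order of all $N$ scores. That maximizer does not depend on which point is the test point, so averaging over the unordered data gives equality in (2). The bound is finite exactly when $w_1\ge\zeta$.

The rule is a sequence of linear programs and uses the scores only through their ranks. Without features it is randomized split conformal prediction. With indicators of disjoint groups it calibrates within each group.

## 3. Effective miscoverage and calibration resolution

### 3.1 Gaussian features

In this section the pairs are independent and identically distributed, and $X$ is a nondegenerate Gaussian vector. This model is used only to assess performance; the rules must be valid under every law. We assume
$$\alpha\to0,\qquad d\to\infty,\qquad \limsup\delta<1,\quad\text{where }\delta=d/N. \tag{3}$$
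Let $G$ be standard normal, define $t$ by $\mathrm{pr}(G>t)=\delta$, and put
$$\Delta=\frac{\mathrm E(G-t)_+}{\mathrm E\max(G,t)},\qquad D=N\Delta .$$
Then $\Delta=1$ at $\delta=1/2$, $\Delta\approx0.036$ at $\delta=0.1$, and $\Delta\sim\delta/\{2\log(1/\delta)\}$ as $\delta\to0$. For a nonnegative vector $p$ with Euclidean norm $|p|$, write
$$\|p\|_D=\sum_ip_i+D^{1/2}|p| .$$

**Theorem 1.** *Assume (3). Let $I\subset\{1,\dots,N\}$ be deterministic with $|I|=O(1+\kappa)$, and fix $\varepsilon\in(0,1)$.*

*(a) With probability tending to one, every $p\in[0,1]^N$ dominated by an element of $\mathcal Q$ satisfies $\|p_I\|_D\le(1+\varepsilon)\kappa$.*

*(b) Let $p\in[0,1]^I$ be a function of $(X_i)_{i\in I}$ with $\|p\|_D\le(1-\varepsilon)\kappa$. With probability tending to one, $p=q_I$ for some $q\in\mathcal P$.*

Marginal validity restricts only the sum of the miss weights. Conditional validity adds a Euclidean term, which measures the miscoverage needed to cancel $\sum_{i\in I}p_iX_i$. The cheapest cancellation uses about $d$ other observations, and $t$ is the threshold that selects them. A vector of $k$ unit weights gives (1).

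For a single index, the calculation is a centred version of the value of a random linear program, studied by Bakhshi et al. (2024) and Stojnic (2024). The logarithmic factor is familiar from the geometry of random polytopes (Gluskin, 1989; Litvak et al., 2005).

### 3.2 The rank floor

**Theorem 2.** *Assume (3), and suppose $s(x,\cdot)$ is unbounded above for every $x$. Every valid bound satisfies*
$$\mathrm{pr}(B<\infty)\le\min\Big\{1,\frac{N\alpha}{1+D^{1/2}}\Big\}+o(1).$$
*The greedy rule attains equality.*

No condition is placed on the distribution of the scores. For $d$ disjoint groups of equal size, the floor is a tail count of $d$. For $d$ Gaussian features it is at most of order $d^{1/2}$. A two-sided interval with tail-specific guarantees needs a total count of $2(1+D^{1/2})$, which replaces the threshold of two in Wang (2026).

### 3.3 Optimal length above the floor

Suppose the score has a continuous distribution, and define $U(s)$ by $\mathrm{pr}\{S>U(s)\}=s$. We call the score *tail-homogeneous* if, for a constant $C_0$ independent of $N$,
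$$\mathrm{pr}\{S>U(s)\mid X\}\le C_0s\qquad(0<s<1). \tag{4}$$
Scores independent of the features have $C_0=1$. The condition also covers regularly varying errors multiplied by a scale function bounded away from zero and infinity. Define the effective miscoverage $\alpha^*$ and the effective count $k=N\alpha^*$ by
$$\alpha^*+(\Delta\alpha^*)^{1/2}=\alpha ,$$
which is equivalent to (1).

**Theorem 3.** *Assume (3) and (4).*

*(a) If $k\to\infty$ and $a>1$ is fixed, every valid rule satisfies*
$$\limsup\ \mathrm{pr}\{\text{miss}\mid S_N>U(a\alpha^*)\}\le a^{-1/2}.$$
*Consequently, every valid bound satisfies*
$$\liminf\ \mathrm{pr}\{B>U(a\alpha^*)\}\ge(1-a^{-1/2})/C_0 .$$

*(b) For integers $j\ge1$ with $\limsup j/k<1$, we have $\mathrm{pr}(B^{\rm G}\le S_{(j)})\to1$. In particular, if $k\to\infty$ and $0<a<1$, then $\mathrm{pr}\{B^{\rm G}\le U(a\alpha^*)\}\to1$.*

Thus $\alpha^*$ is the sharp level for bounds that are small with probability tending to one. If $U$ is a fixed function, regularly varying with index $-\xi$, conditional validity multiplies the bound by $(\alpha/\alpha^*)^\xi$.

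Part (a) applies even to a rule that knows the true distribution. It also applies when the score is independent of the features, although the marginal quantile $U(\alpha)$ then has perfect conditional coverage. The loss comes entirely from the requirement that the guarantee be distribution-free.

### 3.4 Tail allocation

Let the response be a standardized residual $R$, independent of the features, with a fixed continuous distribution. Suppose its upper quantile $U$ is regularly varying with index $-\xi<0$, and that the upper quantile of $-R$ is asymptotic to $\gamma U$ with $0<\gamma<\infty$.

Call $(u,l)\in(0,\infty)^2$ *attainable* if, for every $\varepsilon>0$, some rule returns an interval inside
$$[-(l+\varepsilon)U(\alpha^*),\ (u+\varepsilon)U(\alpha^*)]$$
with probability tending to one.

**Corollary 1.** *Assume (3), $\kappa/D\to0$ and $\kappa^2/D\to\infty$.*

*(a) Fix $c\in(0,1)$. If the upper and lower endpoints must be valid at levels $c\alpha$ and $(1-c)\alpha$, the smallest attainable value of $u+l$ is*
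$$c^{-2\xi}+\gamma(1-c)^{-2\xi}.$$
*Its minimum over $c$ is $\{1+\gamma^{1/(1+2\xi)}\}^{1+2\xi}$, at $c=\{1+\gamma^{1/(1+2\xi)}\}^{-1}$.*

*(b) If only the whole interval must be valid at level $\alpha$, the smallest attainable value is $\{1+\gamma^{1/(1+\xi)}\}^{1+\xi}$.*

The exponent doubles in (a) because a fraction $c$ of the nominal level yields only a fraction $c^2$ of the effective level. The ratio of equal-tail length to the optimum in (a) tends to $4^\xi$ as $\gamma\to0$, compared with $2^\xi$ under marginal calibration.

In the marginal theory the two optima coincide. Here tail-specific guarantees cost a factor $2^\xi$ when $\gamma=1$, because the misses in each tail must be balanced separately. Table 1 collects the regimes.

**Table 1.** Resolution regimes for Gaussian features and tail-homogeneous scores.

| Nominal tail count | Effective level | Consequence |
|---|---|---|
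| $\kappa\ll1+D^{1/2}$ | Below the floor | Every valid bound is infinite with probability tending to one. |
| $1+D^{1/2}\ll\kappa\ll D$ | $\alpha^*\sim\alpha^2/\Delta$ | The allocation exponent is $2\xi$. |
| $\kappa\asymp D\to\infty$ | $\alpha^*\asymp\alpha$ | A constant fraction of the level is lost. |
| $\kappa\gg1+D$ | $\alpha^*\sim\alpha$ | The marginal level is recovered. |

## 4. Quantile regression and other feature laws

### 4.1 Calibration by quantile regression

The randomized rule of Gibbs et al. (2025a) inserts a candidate test score and maximizes $\sum_iS_ip_i$ over $\mathcal P$. It rejects the candidate with probability $p_N$. Write $B^{\rm QR}$ for the resulting bound; their deterministic bound is at least as large. A sufficiently large candidate makes this program maximize $p_N$, so the rule attains the floor in Theorem 2. Its length is another matter.

**Theorem 4.** *Let the features be Gaussian, $\alpha\to0$ and $d/N\to\delta_0\in(0,1)$. Let the score be independent of the features, with a fixed continuous distribution that is unbounded above and has finite variance.*

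*(a) If $k\to\infty$, then $\mathrm{pr}\{B^{\rm QR}\le U(a\alpha^*)\}\to0$ for every fixed $a>0$.*

*(b) If $k\to k_0\in(0,\infty)$, then for every $\theta>0$ there is $c>0$ such that $\limsup\mathrm{pr}(B^{\rm QR}<cN^{1/2})\le\theta$.*

For regularly varying scores, (a) and Theorem 3 give $B^{\rm QR}/U(\alpha^*)\to\infty$ in probability, while $B^{\rm G}\le\{1+o_{\rm p}(1)\}U(\alpha^*)$. In (b) with $k_0>1$, the greedy bound is at most the largest calibration score with probability tending to one. For Gaussian scores that maximum is of order $(\log N)^{1/2}$.

The linear objective causes the gap. With finite variance, it gains more from many small weights on moderate scores than from unit weights on extreme ones.

### 4.2 Sub-Gaussian features

**Proposition 3.** *Suppose the features are an invertible affine image of a vector with independent, centred, unit-variance coordinates whose sub-Gaussian norms are at most $L$. Let the score be continuously distributed and independent of the features. Assume $\alpha\to0$ and $d/\log N\to\infty$. There are constants $c_0,c_1>0$, depending only on $L$, for which the following hold.*

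*(a) If $d\le c_0N$ and $1\le j\le c_1\min(\kappa,\kappa^2/d)$, then $\mathrm{pr}(B^{\rm G}\le S_{(j)})\to1$.*

*(b) Every valid bound has $\mathrm{pr}\{B\le U(s)\}\to0$ if $Ns/(1+\kappa^2d^{-1}\log N)\to\infty$. If $s(x,\cdot)$ is unbounded above for every $x$ and $\kappa^2d^{-1}\log N\to0$, then $\mathrm{pr}(B<\infty)\to0$.*

This includes overlapping groups defined by $d$ independent binary attributes with frequencies bounded away from zero and one. Exact coverage in all such groups is compatible with finite bounds at a tail count of order $d^{1/2}$.

## 5. Discussion

Conditional calibration has two resolution thresholds. For Gaussian features, finiteness begins at a tail count of $1+D^{1/2}$, and efficiency requires a count much larger than $D$. Between them, the best valid bound behaves like a marginal bound at a squared level.

The results have three restrictions. First, they are asymptotic, and we have not assessed their accuracy numerically. Second, optimality refers to bounds that are small with probability tending to one. Theorem 3(a) limits, but does not exclude, gains from randomly alternating between shorter and longer bounds. Third, the lower bounds do not cover approximate guarantees, or guarantees that are conservative only under independent sampling. Proposition 1 need not hold for those rules, and their optimal length remains open.

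The greedy rule is valid for every score, but we have proved its efficiency only under (4). It is therefore intended for scores from which the main covariate effects have already been removed.

## Supplementary Material

### S1. Gaussian preliminaries

By affine invariance, take $X\sim N(0,I_d)$. We use Gordon's (1988) comparison inequality in the convex form of Thrampoulidis et al. (2015, Theorem 3).

**Lemma 1.** *Let $\mathbf X\in\mathbb R^{n\times d}$, $g\in\mathbb R^n$ and $h\in\mathbb R^d$ have independent standard normal entries. Fix a compact set $T\subset\mathbb R^n$ and $w\in\mathbb R^d$. Define*
$$E=\{\mathbf X^{\top}v+w=0\text{ for some }v\in T\},\qquad E'=\big\{g\cdot v\ge\big||v|h+w\big|\text{ for some }v\in T\big\}.$$
*Then $\mathrm{pr}(E)\le2\,\mathrm{pr}(E')$. If $T$ is convex, also $\mathrm{pr}(E^c)\le2\,\mathrm{pr}(E'^c)$.*

To obtain this form, apply the cited theorem to $\min_{v\in T}\max_{|u|\le1}u\cdot(\mathbf X^\top v+w)$. Its auxiliary value is $\min_{v\in T}(||v|h+w|-g\cdot v)_+$. Let the comparison level decrease to zero.

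Put $Z=(G-t)_+$, $M=\mathrm EZ$ and $\nu=t+M=\mathrm E\max(G,t)$. Gaussian integration by parts gives $\mathrm E(GZ)=\delta$. Hence
$$\mathrm EZ^2=\delta-tM,\qquad \mathrm{var}\,Z=\delta-M\nu,\qquad NM\nu=\nu^2D. \tag{S1}$$
For $\delta$ bounded away from one, Mills' ratio gives, uniformly,
$$\nu^2\asymp\log(e/\delta),\quad |t|=O(\nu),\quad M\asymp\delta/\nu,\quad \mathrm EZ^r=O(\delta/\nu^r)\ \ (r=2,4). \tag{S2}$$
In particular, $\nu^2D\asymp d$.

Let $J=I^c$ with $|I|=o(d)$, and put $Z_j=(g_j-t)_+$. Since $d\to\infty$, Chebyshev's inequality yields
$$\sum_JZ_j=NM\{1+o_{\rm p}(1)\},\qquad \sigma^2:=\sum_J(Z_j-M)^2=d-\nu^2D+o_{\rm p}(d). \tag{S3}$$

### S2. Proof of Theorem 1

*Reduction.* By passing to subsequences, we may assume that $\kappa/D$ is bounded or tends to infinity. If it is bounded, then
$$\kappa/d=O\big[\min\{\alpha/\delta,\ 1/\log(e/\delta)\}\big]\to0 .$$

Suppose instead that $\kappa/D\to\infty$. Part (a) then follows from $\sum p_i\le\kappa$ and $|p|^2\le\kappa$. For (b), append independent Gaussian features to reach dimension
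$$d'=\max\big[d,\ \lceil\kappa\{\log(1/\alpha)\}^{1/2}\rceil\big].$$
This can only shrink $\mathcal P$. By (S2), $\kappa=o(d')$ and the new effective dimension satisfies $D'=o(\kappa)$. Thus $\|p\|_{D'}\le(1-\varepsilon/2)\kappa$ eventually.

It therefore suffices to prove both parts when $\kappa=o(d)$. In that case $|I|=o(d)$, and
$$\alpha(D|I|)^{1/2}=o(\kappa). \tag{S4}$$

*Part (a).* Apply Lemma 1 with $w=0$ and
$$T=\Big\{q-\alpha\mathbf 1:\ q\ge0,\ \sum q_i=\kappa,\ \|q_I\|_D\ge(1+\varepsilon)\kappa\Big\}.$$
Write $v=q-\alpha\mathbf 1$. We have $g_j\le\nu+(Z_j-M)$ and $q_j\ge0$. Also, $\sum_Jg_j$ and $\sum_J(Z_j-M)$ are $O_{\rm p}(N^{1/2})$. Therefore, uniformly in $q\ge0$,
$$g\cdot v\le|g_I||v_I|+\nu\sum_Jq_j+\sigma|v_J|+o_{\rm p}(\kappa). \tag{S5}$$
The Cauchy–Schwarz inequality gives
$$|h||v|\ge\sigma|v_J|+(|h|^2-\sigma^2)^{1/2}|v_I| .$$
By (S3), $|h|^2-\sigma^2=\nu^2D\{1+o_{\rm p}(1)\}$. Moreover, $|g_I|=o_{\rm p}(\nu D^{1/2})$.

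Now use $\sum_Jq_j=\kappa-\sum_Iq_i$, the inequality $|v_I|\ge|q_I|-\alpha|I|^{1/2}$, and (S4). They give
$$g\cdot v-|h||v|\le\nu\big[\kappa-\{1+o_{\rm p}(1)\}\|q_I\|_D+o_{\rm p}(\kappa)\big].$$
With probability tending to one, the right side is negative throughout $T$. Lemma 1 then shows that every $q\in\mathcal Q$ has $\|q_I\|_D<(1+\varepsilon)\kappa$. The norm is monotone in nonnegative coordinates, which proves (a).

*Part (b).* Put $w=\sum_I(p_i-\alpha)X_i$ and $\kappa'=\kappa-\sum_Ip_i$, so that $\kappa'\ge\varepsilon\kappa$. The largest singular value of an $|I|\times d$ Gaussian matrix is at most $d^{1/2}+|I|^{1/2}+O_{\rm p}(1)$. Hence
$$|w|^2\le\{1+o_{\rm p}(1)\}\,d\,|p-\alpha\mathbf 1|^2 .$$
Condition on $(X_i)_{i\in I}$, and apply Lemma 1 to the remaining rows with the convex set
$$T=\Big\{q_J-\alpha\mathbf 1:\ q_J\in[0,1]^J,\ \sum_Jq_j=\kappa'\Big\}.$$
On the event $E$, the required extension of $p$ exists. It remains to exhibit a point of $T$ that realizes $E'$.

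Let $\ell=(d/\kappa)^{1/2}\to\infty$ and $\tilde Z_j=\min(Z_j,\ell/\nu)$. Take
$$q_j=\lambda\tilde Z_j,\qquad \lambda=\kappa'\Big/\sum_J\tilde Z_j .$$
By (S2), truncation changes the first moment of $Z$ by $o(\delta/\nu)$ and its second moment by $o(\delta/\nu^2)$. Thus $\lambda=\{1+o_{\rm p}(1)\}\kappa'/(NM)$. It follows that $\max_jq_j=O_{\rm p}(\kappa\ell/d)\to0$, so $v=q_J-\alpha\mathbf 1$ lies in $T$ with probability tending to one.

Since $g_j\tilde Z_j=(t+Z_j)\tilde Z_j$, equations (S1)–(S3) give
$$g\cdot v=\lambda d\{1+o_{\rm p}(1)\}.$$
The sum of the coordinates of $v$ is $-\sum_I(p_i-\alpha)$. Splitting $|v|^2$ into its centred part and its mean part therefore gives
$$|v|^2\le\lambda^2\{d-\nu^2D+o_{\rm p}(d)\}+\frac{|I|}{|J|}|p-\alpha\mathbf 1|^2 .$$
Because $h\cdot w=O_{\rm p}(|w|)$,
$$\big||v|h+w\big|^2=\{1+o_{\rm p}(1)\}(d|v|^2+|w|^2).$$
Finally, $\lambda^2\nu^2D=\{1+o_{\rm p}(1)\}\kappa'^2/D$, and $\lambda^2d$ has the same order. Combining these estimates,
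$$(g\cdot v)^2-\big||v|h+w\big|^2\ge d\Big[\{1+o_{\rm p}(1)\}\frac{\kappa'^2}{D}-\{1+o_{\rm p}(1)\}|p-\alpha\mathbf 1|^2\Big].$$
The hypothesis gives $D^{1/2}|p|\le\kappa'-\varepsilon\kappa\le(1-\varepsilon)\kappa'$. By (S4), the right side is therefore positive with probability tending to one. Since also $g\cdot v>0$, we have $\mathrm{pr}(E')\to1$. ∎

### S3. Proofs of Theorems 2 and 3 and Corollary 1

*Theorem 2.* Randomly reordering the calibration sample does not change $\mathrm{pr}(B<\infty)$. Fix the data and let the candidate test score tend to infinity. By Proposition 1, the limiting miss probability is at most $\min(1,\max_{\mathcal Q}q_N)$. This limit is the conditional probability that $B$ is finite. Theorem 1(a), with $I=\{N\}$, gives the upper bound.

For equality, apply Theorem 1(b) with $p_N=\min\{1,(1-\varepsilon)\kappa/(1+D^{1/2})\}$, and use Proposition 2. ∎

*Theorem 3.* Let $V_i$ be the randomized conditional upper-tail probability of $S_i$ given $X_i$. It is uniform and independent of $X_i$, and $S_i$ is almost surely a function of $(X_i,V_i)$. By (4),
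$$S_i>U(s)\quad\Longrightarrow\quad V_i\le C_0s .$$
We may therefore apply Theorem 1 conditionally on the $V_i$.

For (a), let $A=\{i:S_i>U(a\alpha^*)\}$ and $I=\{i:V_i\le C_0a\alpha^*\}$. Then $A\subset I$, $|I|=O_{\rm p}(\kappa)$, and $|A|/(ak)\to1$ in $L^1$.

Let $\bar p$ be the mean miss weight on $A$. Since $|p_A|\ge\bar p|A|^{1/2}$, Proposition 1 and Theorem 1(a) give
$$\bar p\,\{|A|+(D|A|)^{1/2}\}\le(1+\varepsilon)\{k+(Dk)^{1/2}\}$$
with probability tending to one. As $a>1$, it follows that $\bar p\le(1+\varepsilon)a^{-1/2}+o_{\rm p}(1)$. By exchangeability,
$$\mathrm{pr}\{\text{miss}\mid S_N>U(a\alpha^*)\}=\frac{\mathrm E(\bar p|A|)}{ak}.$$
The first claim follows because $\bar p\le1$ and $\varepsilon$ is arbitrary.

Given $S_N>U(a\alpha^*)$, coverage by a bound requires $B>U(a\alpha^*)$. By (4), this conditioning multiplies the density of $X_N$ by at most $C_0$, and it leaves the calibration sample unchanged. This proves the second claim.

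For (b), fix a large $K$ and put $s=Kj/N$. Outside an event of probability $O(1/K)$, at least $j$ calibration scores exceed $U(s)$. Let
$$I=\{N\}\cup\{i\le m:V_i\le C_0s\},$$
which has size $O_{\rm p}(1+\kappa)$. Let $p$ be the indicator of the test index and of the $j-1$ largest calibration scores in $I$, or of all of $I$ if there are fewer. Given the $V_i$, this is a function of $(X_i)_{i\in I}$, and
$$\|p\|_D\le j+(Dj)^{1/2}\le(j/k)^{1/2}\kappa .$$
By Theorem 1(b), $p$ extends to some $q\in\mathcal P$ with probability tending to one.

Outside the exceptional event, $q$ equals one at the $j-1$ largest calibration scores overall. Hence $q\in\mathcal P_{j-1}$ and $w_j=1$, so $B^{\rm G}\le S_{(j)}$. Now let $K\to\infty$. For the last assertion take $j=\lfloor a^{1/2}k\rfloor$, and note that the number of scores above $U(a\alpha^*)$ is $ak\{1+o_{\rm p}(1)\}$. ∎

*Corollary 1.* In this regime, the effective level corresponding to $c\alpha$ is asymptotic to $c^2\alpha^*$. Apply Theorem 3 to $R$ and to $-R$. By regular variation, $(u,l)$ is attainable in (a) exactly when $u\ge c^{-2\xi}$ and $l\ge\gamma(1-c)^{-2\xi}$.

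For (b), use the score $S=\max\{R/(u+\varepsilon),-R/(l+\varepsilon)\}$. It satisfies
$$\frac{\mathrm{pr}\{S>U(\alpha^*)\}}{\alpha^*}\to(u+\varepsilon)^{-1/\xi}+\Big(\frac{\gamma}{l+\varepsilon}\Big)^{1/\xi}.$$
If this limit is below one, Theorem 3(b) gives the required containment. If it exceeds one, containment contradicts Theorem 3(a), because $R_N$ is independent of the interval. Thus $(u,l)$ is attainable exactly when $u^{-1/\xi}+(\gamma/l)^{1/\xi}\le1$. Elementary minimization gives the stated constants. ∎

### S4. Proof of Theorem 4

Here $D\asymp N$ and $k\asymp N\alpha^2$. In this proof, $t$, $Z$, $M$ and $\nu$ are evaluated at $\delta_0$ when they refer to the limiting problem.

*A limiting problem.* Let $S$ and $G$ be independent. For square-integrable $z\ge0$ with $\mathrm Ez=1$, defined on any extension of their probability space, put
$$\Psi(z)=\mathrm E(Gz)-\delta_0^{1/2}\,\mathrm{sd}(z),\qquad v_0=\sup\{\mathrm E(Sz):\Psi(z)>0\}.$$
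The function $\Psi$ is concave, and $\Psi(Z/M)>0$ by (S1). We have $\mathrm E(Gz)\le\nu+\mathrm{sd}(Z)\,\mathrm{sd}(z)$ and $\mathrm{var}\,Z<\delta_0$. Hence $\mathrm{sd}(z)$ is bounded on $\{\Psi>0\}$, and $v_0$ is finite.

For every $\tau>0$ there is $\lambda>0$ such that
$$\Psi(z)\ge\tau\quad\Longrightarrow\quad\mathrm E(Sz)\le v_0-\lambda. \tag{S6}$$
To see this, let $z'=1(S>v_0+1)/\mathrm{pr}(S>v_0+1)$. Choose $\lambda\in(0,1)$ with $(1-\lambda)\tau+\lambda\Psi(z')>0$. The mixture $(1-\lambda)z+\lambda z'$ is then admissible, so $(1-\lambda)\mathrm E(Sz)+\lambda(v_0+1)\le v_0$. This gives (S6).

For part (a), let $I=\{i:S_i>U(a\alpha^*)\}$. For part (b), let $I=\{N\}$. In both cases $|I|=o_{\rm p}(N)$, and $I$ does not depend on the features. Put $J=I^c$. The empirical law of $(S_j,g_j)_{j\in J}$ converges in probability to the law of $(S,G)$ in the quadratic Wasserstein distance. Lemma 1 is applied below conditionally on the scores.

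*Step 1.* For every $\varepsilon>0$, with probability tending to one, some $q\in\mathcal P$ has $q_I=\alpha\mathbf 1$ and $\sum_JS_jq_j\ge\kappa(v_0-\varepsilon)$.

By conditional expectation, truncation and renormalization, there is a bounded function $z(S,G)$ with $\Psi(z)>0$ and $\mathrm E(Sz)>v_0-\varepsilon$. Use Lemma 1 with the convex set of vectors $q_J-\alpha\mathbf 1$ satisfying
$$q_J\in[0,1]^J,\qquad \sum_Jq_j=\alpha|J|,\qquad \sum_JS_jq_j\ge\kappa(v_0-\varepsilon).$$
By the law of large numbers, the choice $q_j\propto z(S_j,g_j)$ lies in this set and realizes $E'$ with probability tending to one.

*Step 2.* For every $\eta>0$ there is $c'>0$ such that, with probability tending to one, every $q\in\mathcal Q$ with $|q_I|^2\ge\eta N\alpha^2$ has $\sum_JS_jq_j<\kappa(v_0-c')$.

By the first half of Lemma 1, it suffices to prove the same bound for all $q\ge0$ with $\sum q_i=\kappa$ and $|q_I|^2\ge\eta N\alpha^2$ that satisfy $g\cdot v\ge|h||v|$, where $v=q-\alpha\mathbf 1$. By (S3), $\sigma/|h|$ is bounded away from one. Inequality (S5) therefore forces $|v|\le C\alpha N^{1/2}$ for a constant $C$. It follows that $\sum_Iq_i$ and $g_I\cdot v_I$ are $o_{\rm p}(\kappa)$.

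Put $z_j=q_j/\alpha$. Empirical moments over $J$ then satisfy
$$\overline z=1+o_{\rm p}(1),\qquad \mathrm{var}_J(z)\le2C^2,\qquad \overline{gz}\ge\big[\delta_0\{\mathrm{var}_J(z)+\eta\}\big]^{1/2}-o_{\rm p}(1),$$
uniformly in $q$. Couple the empirical law of $(S_j,g_j)$ optimally with that of $(S,G)$, and carry $z_j/\overline z$ along the coupling. The Cauchy–Schwarz inequality shows that the resulting variable $z$ has
$$\mathrm E(Sz)=\kappa^{-1}\sum_JS_jq_j+o_{\rm p}(1),\qquad \Psi(z)\ge\tau,$$
for some $\tau>0$ depending only on $\eta$ and $\delta_0$. Now (S6) proves the claim with $c'=\lambda/2$.

*Part (a).* Finite variance gives
$$\sum_I|S_i|\le\Big(|I|\sum_IS_i^2\Big)^{1/2}=o_{\rm p}\{(kN)^{1/2}\}=o_{\rm p}(\kappa).$$
By Steps 1 and 2, the maximizer $p$ of $\sum S_ip_i$ must satisfy $|p_I|^2=o_{\rm p}(k)$. Its mean weight on $I$ therefore tends to zero. As in the proof of Theorem 3, $\mathrm{pr}\{\text{miss}\mid S_N>U(a\alpha^*)\}\to0$. Since $S_N$ is independent of $B^{\rm QR}$, part (a) follows.

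*Part (b).* Now $N\alpha^2$ has a positive limit. Thus $p_N\ge\theta$ implies $|p_I|^2\ge\eta N\alpha^2$ for a suitable $\eta>0$. Take $c'$ from Step 2, and insert the candidate score $c'\kappa/2$.

With probability tending to one, every feasible $p$ with $p_N\ge\theta$ has objective below $\kappa(v_0-c'/2)$. Step 1, with $\varepsilon=c'/4$, supplies a better point. Hence the candidate is rejected with probability at most $\theta+o(1)$. Since $\kappa\asymp N^{1/2}$, this proves (b). ∎

### S5. Proof of Proposition 3

We may take the coordinates of $X$ to be independent and standardized. Constants depend only on $L$. The concentration inequalities used here can be found in Vershynin (2018).

*Part (a).* We use the small-ball argument of Mendelson (2015). Let $I$ consist of the test index and the indices of the $j-1$ largest calibration scores, and put $J=I^c$. For unit vectors $b\in\mathbb R^{d+1}$, the Paley–Zygmund inequality gives $\mathrm E\min\{|b\cdot(1,X)|,1\}\ge c$.

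Symmetrization and contraction bound the expected uniform deviation of the corresponding sum over $J$ by $C\{N(d+1)\}^{1/2}$. For small $c_0$, the bounded-differences inequality then gives, with probability tending to one,
$$\sum_J|b\cdot(1,X_i)|\ge c_2N|b|\qquad\text{for all }b .$$
The left side is the support function of $\{\sum_Jv_i(1,X_i):|v_i|\le1\}$. This set therefore contains the centred ball of radius $c_2N$.

With probability tending to one, $|\sum_I(1,X_i)|\le j+2(jd)^{1/2}$. For small $c_1$ this is at most $c_2\kappa$. We can then choose $v\in[-1,1]^J$ with
$$\alpha\sum_Jv_i(1,X_i)=-(1-\alpha)\sum_I(1,X_i).$$
The vector equal to one on $I$ and to $\alpha(1+v_i)$ on $J$ belongs to $\mathcal P$. Hence $w_j=1$.

*Part (b).* Let $I$ be independent of the features, with size $n\ge1$. Put $w=\sum_IX_i$, and let $w_{-i}$ be this sum with $X_i$ omitted if $i\in I$. With probability tending to one, $|w|\le2(nd)^{1/2}$ and, for all $i$,
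$$d/2\le|X_i|^2\le2d,\qquad |X_i\cdot w_{-i}|\le H:=C(nd\log N)^{1/2}.$$
The bounds on $|X_i|^2$ follow from Bernstein's inequality. The last bound follows from the independence of $X_i$ and $w_{-i}$, with a union bound.

The affine function $f(x)=x\cdot w+H$ is then nonnegative at all $N$ points and at least $d/2$ on $I$. Its sum over the points is at most $2nd+2NH$. Proposition 1 gives $\sum p_if(X_i)\le\alpha\sum f(X_i)$, so
$$\frac1n\sum_Ip_i\le4\alpha+4C\kappa\Big(\frac{\log N}{dn}\Big)^{1/2}.$$
Take $I=\{i:S_i>U(s)\}$ for the first assertion and $I=\{N\}$ for the second. The arguments of Section S3 complete the proof. ∎

## References

Areces, F., Cheng, C., Duchi, J. and Kuditipudi, R. (2024). Two fundamental limits for uncertainty quantification in predictive inference. *Conference on Learning Theory*.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation. *Advances in Neural Information Processing Systems* 34.

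Bakhshi, M., Ostrowski, J. and Tikhomirov, K. (2024). On the optimal objective value of random linear programs. arXiv preprint.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). The limits of distribution-free conditional predictive inference. *Information and Inference* 10, 455–482.

Cuonzo, S. and Deliu, N. (2026). Conformal prediction intervals with tail-specific guarantees. arXiv:2606.18199.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025a). Conformal prediction with conditional guarantees. *Journal of the Royal Statistical Society, Series B* 87, 1100–1126.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025b). Correcting the coverage bias of quantile regression. arXiv preprint.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Mathematics of the USSR-Sbornik* 64, 85–96.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106.

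Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 34–43.

Jung, C., Noarov, G., Ramalingam, R. and Roth, A. (2023). Batch multivalid conformal prediction. *International Conference on Learning Representations*.

Litvak, A. E., Pajor, A., Rudelson, M. and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. *Advances in Mathematics* 195, 491–523.

Mendelson, S. (2015). Learning without concentration. *Journal of the ACM* 62, article 21.

Pasche, O. C., Lam, H. and Engelke, S. (2026). Extreme conformal prediction: reliable intervals for high-impact events. arXiv:2505.08578.

Stojnic, M. (2024). Exact objectives of random linear programs and mean widths of random polyhedrons. arXiv preprint.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *Conference on Learning Theory*, 1683–1709.

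Tibshirani, R. J., Barber, R. F. and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vovk, V. (2012). Conditional validity of inductive conformal predictors. *Asian Conference on Machine Learning*, 475–490.

Wang, T. (2026). Geometry of tail allocation in conformal prediction intervals. arXiv:2604.25202.
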